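\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\setlist[enumerate]{label=(\roman*),itemsep=0.2em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bs}{\bm{\sigma}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
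\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\pls}{\mathrm{PLS}}
\newcommand{\spa}{\operatorname{span}}

\title{\bf On coherent reduction algorithms\\ and the optimality of partial least squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The reduction algorithms that Finocchio and Krivobokova call statistically interpretable are studied as a class. One requirement, coherence, is added: discarding directions that an algorithm has not selected must not change its selection. First, it is shown, with no continuity or invariance assumption, that an adaptive, parsimonious and coherent algorithm which adds one direction at a time selects spans of ridge regression estimators. Partial least squares (PLS) is singled out among these algorithms by being unaffected by white noise in the features. Second, PLS is shown to be uniformly best in this class at the population level. In every model, its subspace is the closest to the identifiable subspace in every principal angle, and no competitor satisfying the hypothesis of the known error bound has a smaller coefficient error. This minimal error is determined up to a factor $\sqrt5$. Third, PLS has the smallest stability constant up to an additive term, although the constant is exponential in the degrees-of-freedom throughout the class. The ranking is reversed for estimation noise along irrelevant features of large variance.
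\end{abstract}

\section{Introduction}

Consider a centered response $y$ and centered features $\bx\in\R^p$ with $\E(y|\bx)=\bx^\top\bb$, and write $\bS=\E(\bx\bx^\top)$ and $\bs=\E(\bx y)$. When some features are nearly collinear and others have nothing to do with the response, the entries of $\bb$ are hard to interpret. \citet{FK25} propose a different target. They remove the irrelevant part of $\bx$, keep the leading principal directions of the remainder as long as these are well conditioned, and call the resulting least-squares coefficients identifiable. They bound the error in this parameter for all reduction algorithms that are adaptive, parsimonious and stable, and call such algorithms statistically interpretable.

Of the three algorithms they examine, only partial least squares (PLS) qualifies. This raises the question that we answer here: \emph{what else can an interpretable algorithm select, and can it do better than PLS?} Their toy model shows what is at stake.

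\begin{example}[Toy Model]\label{ex:toy}
Let $p=3$ and
\[
\bS=\begin{pmatrix}1&0.98&0\\0.98&1&0\\0&0&2\end{pmatrix},\qquad \bb=\begin{pmatrix}1\\0\\0\end{pmatrix}.
\]
The direction $\be_3=(0,0,1)^\top$ is irrelevant. The relevant eigenvectors are $\bu_1=(1,1,0)^\top/\sqrt2$ and $\bu_2=(1,-1,0)^\top/\sqrt2$, with eigenvalues $1.98$ and $0.02$, and $\bu_1$ is the identifiable direction. PLS selects $\bs$, whose angle with $\bu_1$ has tangent $1/99$. The ridge direction $(\bS+\xi\bI)^{-1}\bs$ with $\xi>0$ has the larger tangent
\[
\gamma(\xi)=\frac{1.98+\xi}{99\,(0.02+\xi)}.
\]
A third rule selects the leading relevant eigenvector and makes no error at all. All three rules extend to statistically interpretable algorithms.

Now suppose that only $\bu_1^\top\bx$ and $\bv^\top\bx$ are recorded, where $\bv=0.1\,\bu_2+\sqrt{0.99}\,\be_3$. These two features are uncorrelated. The second has variance $1.9802$ and covariance about $0.0014$ with $y$, so it is now the leading relevant one. The third rule abandons $\bu_1$, which is still available, for $\bv$, which it had passed over before. Neither PLS nor the ridge rule ever reverses a decision in this way.
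\end{example}

We call an algorithm coherent if it is free of such reversals. This is the independence of irrelevant alternatives of \citet{Nash50} and \citet{Chernoff54}, with subspaces as the alternatives. It holds for every method that picks its components by maximizing a score computed from those components. Three lines of earlier work bear on our question.

The first line concerns scores. \citet{Stone90} place least squares, PLS and principal component regression in one family, continuum regression, whose first direction is a ridge direction by \citet{Sundberg93}. The closest precedent for our structure theorem is due to \citet{BS99}, who obtain a ridge direction whenever a single regressor maximizes a suitable function of its variance and its correlation with the response. \citet{Bjorkstrom10} studies shrinkage and fit for a class of methods with several factors. These works start from a criterion or a construction. We assume neither, and treat any number of components.

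The second line concerns spans of ridge estimators. These are the rational Krylov spaces of \citet{Ruhe84}, see \citet{Guettel13} and \citet{BG15}. Theorem~1 of \citet{KZ23} shows that least squares over such a span fits at least as well as conjugate gradients, that is PLS, with the same dimension. For approximating $\bx^\top\bb$, PLS is therefore the worst member of this family. For the identifiable parameter we find the opposite order.

The third line concerns PLS itself. \citet{Helland90} and \citet{CHS13} relate it to relevant components and envelopes. \citet{FK23} and \citet{CGM24} give error bounds that depend on the conditioning of the Krylov space. \citet{Helland24} gives conditions on the model and on a competitor under which PLS predicts better. We know of no earlier result that derives a class of algorithms from qualitative requirements and finds PLS to be its best member in every model.

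In this work we obtain a result of that kind, in the spirit of the Gauss--Markov theorem. Theorem~\ref{thm:structure} determines the subspaces, of every dimension up to $p-2$, that adaptive, parsimonious and coherent algorithms can select. Theorems~\ref{thm:opt} and~\ref{thm:size} show that PLS minimizes the population error and give the size of the minimum. Theorem~\ref{thm:stab} compares stability constants. Section~\ref{sec:appl} shows by examples that the added requirements cannot be dropped. Proofs of the main results are in the appendices.

\section{Main Results}\label{sec:main}

Fix $p\ge3$. A \emph{problem} is a pair $(\bS,\bs)$ with $\bS\in\R^{p\times p}$ positive semi-definite and $\bs$ in its range $\mR(\bS)$. Both population and sample moments form problems. For a subspace $\mV\subseteq\mR(\bS)$ with orthogonal projection $\bU_\mV$, the \emph{reduced problem} and its least-squares solution are
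\[
(\bS_\mV,\bs_\mV)=(\bU_\mV\bS\bU_\mV,\ \bU_\mV\bs),\qquad \bb_\mV=\bS_\mV^\dagger\bs_\mV .
\]
Thus $\mR(\bS_\mV)=\mV$, and $\bb_\mV$ is the vector in $\mV$ for which $\bs-\bS\bb_\mV$ is orthogonal to $\mV$.

We recall the framework of \citet{FK25}. Let $\mK_t=\spa\{\bs,\bS\bs,\ldots,\bS^{t-1}\bs\}$. The \emph{relevant subspace} $\mB_y$ is the smallest $\bS$-invariant subspace containing $\bs$, see the proof of their Lemma~1, so $\mB_y=\mK_p$. Its reduced problem is denoted $(\bS_y,\bs_y)$. With $d=\dim(\mB_y)$, it has an orthonormal basis $\bu_1,\ldots,\bu_d$ such that
\[
\bS\bu_j=\lambda_j\bu_j,\qquad \lambda_1>\cdots>\lambda_d>0,\qquad \bs=\sum_{j=1}^d c_j\bu_j,\quad c_j>0 .
\]
For $1\le s\le d$, let $\mB_s=\spa\{\bu_1,\ldots,\bu_s\}$, with projection $\bU_s$, reduced problem $(\bS_s,\bs_s)$, solution $\bb_s$ and condition number $\kappa_s=\lambda_1/\lambda_s$. For $\tau>1$, the parameter $\bb_s$ is \emph{$\tau$-identifiable} if $\kappa_s<\tau^2\le\kappa_{s+1}$, where $\kappa_{d+1}=\infty$.

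A \emph{reduction algorithm} $\alg$ assigns to each problem subspaces $\{\bo\}=\mB_\alg^{(0)}\subseteq\cdots\subseteq\mB_\alg^{(p)}$ with $\dim(\mB_\alg^{(t)})\le t$. By convention they all equal $\{\bo\}$ if $\bs=\bo$. PLS is the algorithm $\mB_\pls^{(t)}=\mK_t$.

\begin{assumption}[Adaptive, parsimonious]\label{ass}
For every problem, every $t$ and every $1\le s\le d$, one has $\mB_\alg^{(t)}(\bS,\bs)=\mB_\alg^{(t)}(\bS_y,\bs_y)$ and $\mB_\alg^{(p)}(\bS_s,\bs_s)\subseteq\mB_s$.
\end{assumption}

Taking $s=d$ shows that, under Assumption~\ref{ass},
\begin{equation}\label{eq:inside}
\mB_\alg^{(t)}\subseteq\mB_y\quad\text{for every problem and every }t.
\end{equation}
A problem $(\wt\bS,\wt\bs)$, viewed as a perturbation of $(\bS,\bs)$ with $\bs\neq\bo$, has size
\[
\eps=\max\big\{\|\wt\bS-\bS\|_{op}/\|\bS\|_{op},\ \|\wt\bs-\bs\|_2/\|\bs\|_2\big\}.
\]
The \emph{stability constant} of a selected subspace with projection $\bU$ is the least $C\in[1,\infty]$ such that $\|\wt\bU-\bU\|_{op}\le C\eps$ whenever $\wt\bU$ projects onto a subspace of the same dimension selected at a perturbation of size $\eps>0$. An algorithm is \emph{stable} at a problem if all these constants are finite. It is \emph{statistically interpretable} if it satisfies Assumption~\ref{ass} and is stable at $(\bS_s,\bs_s)$.

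\subsection{On Coherent Algorithms}

\begin{definition}
An algorithm $\alg$ is \emph{coherent} if, for every problem and every $t$,
\[
\mB_\alg^{(t)}(\bS,\bs)\subseteq\mV\subseteq\mR(\bS)\quad\Longrightarrow\quad
\mB_\alg^{(t)}(\bS_\mV,\bs_\mV)=\mB_\alg^{(t)}(\bS,\bs).
\]
It is \emph{stepwise} if $\dim(\mB_\alg^{(t)})=\min\{t,d\}$ for every problem and every $t$.
\end{definition}

Given~\eqref{eq:inside}, adaptivity is the case $\mV=\mB_y$ of coherence. Adaptivity also lets us append irrelevant features without changing the selection. The next lemma combines the two operations. If its conclusion failed, appending one irrelevant feature and discarding unused directions would create an irrelevant direction that is not orthogonal to the selected subspace.

\begin{lemma}\label{lem:key}
Let $\alg$ be coherent and satisfy Assumption~\ref{ass}. If $\mW=\mB_\alg^{(t)}(\bS,\bs)$ has dimension at most $p-2$, then
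\begin{equation}\label{eq:key}
\mW\subseteq(\bS-\lambda\bI)\mW+\R\bs\quad\text{for all }\lambda>0 .
\end{equation}
\end{lemma}

Let $\mQ_t$ be the set of real polynomials of degree at most $t$ that are positive on $(0,\infty)$. For $q\in\mQ_t$ put $\mK_t^q=q(\bS)^{-1}\mK_t$, the inverse being taken on $\mR(\bS)$. Given \emph{penalties} $\xi_1,\xi_2,\ldots\in[0,\infty]$, let
\begin{equation}\label{eq:qt}
q_t(\lambda)=\prod_{i\le t:\ \xi_i<\infty}(\lambda+\xi_i).
\end{equation}
For distinct finite penalties, partial fractions give
\[
\mK_t^{q_t}=\spa\big\{(\bS+\xi_1\bI)^{-1}\bs,\ldots,(\bS+\xi_t\bI)^{-1}\bs\big\},
\]
a span of ridge estimators. Repeated penalties give iterated ridge estimators, and the choice $\xi_i=\infty$ for all $i$ gives PLS.

\begin{theorem}\label{thm:structure}
Let $\alg$ be coherent and satisfy Assumption~\ref{ass}, and fix any problem.
\begin{enumerate}
\item Every selected subspace of dimension $m\le p-2$ equals $\mK_m^q$ for some $q\in\mQ_m$.
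\item If $\alg$ is stepwise, there are penalties $\xi_1,\ldots,\xi_{p-2}\in[0,\infty]$ such that $\mB_\alg^{(t)}=\mK_t^{q_t}$ for all $t\le p-2$.
\end{enumerate}
Conversely, for any fixed $\xi_1,\ldots,\xi_p\in[0,\infty]$, the algorithm $\mB^{(t)}=\mK_t^{q_t}$ is coherent, stepwise and satisfies Assumption~\ref{ass}. If all penalties are positive, it is stable at every problem with $\bs\ne\bo$, and hence statistically interpretable.
\end{theorem}

No measurability, continuity or rotation invariance is assumed. Whatever use an algorithm makes of the coordinates, it has only one number to choose at each step. That number may depend on the problem, as it does in continuum regression. The bound $p-2$ leaves room for one unselected and one appended direction. It excludes no proper subspace of $\mB_y$ when $d<p$.

Measuring the features with independent white noise of variance $\nu$ replaces $(\bS,\bs)$ by $(\bS+\nu\bI,\bs)$. This changes neither $\mB_y$ nor any $\mB_s$. Asking the same of the selected subspaces leaves only one algorithm.

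\begin{corollary}\label{cor:white}
Let $\alg$ be coherent, stepwise and satisfy Assumption~\ref{ass}, and let $t\le p-2$. Then $\mB_\alg^{(t)}(\bS+\nu\bI,\bs)=\mB_\alg^{(t)}(\bS,\bs)$ for all problems and all $\nu>0$ if and only if $\mB_\alg^{(t)}=\mB_\pls^{(t)}$ for all problems.
\end{corollary}

\subsection{Population Reduction Algorithms and Optimality}

We compare stepwise algorithms at the dimension $s$ of the identifiable subspace. Let $\bb_\alg$ be the reduced least-squares solution on $\mB_\alg^{(s)}$, and let $\theta_1(\alg)\ge\cdots\ge\theta_s(\alg)$ be the positive eigenvalues of the reduced covariance matrix. Let $\phi_1(\alg)\ge\cdots\ge\phi_s(\alg)$ be the principal angles between $\mB_\alg^{(s)}$ and $\mB_s$.

\begin{theorem}\label{thm:opt}
Let $\alg$ be coherent, stepwise and satisfy Assumption~\ref{ass}. Fix any problem and any $1\le s\le\min\{d-1,p-2\}$, and let $q=q_s$ be given by Theorem~\ref{thm:structure}. Then:
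\begin{enumerate}
\item $\displaystyle\tan\phi_i(\pls)\le\frac{q(\lambda_{s+1})}{q(\lambda_s)}\tan\phi_i(\alg)\le\tan\phi_i(\alg)$ for all $i\le s$;
\item $\theta_i(\pls)\ge\theta_i(\alg)$ for all $i\le s$;
\item if $\theta_s(\alg)\ge\lambda_{s+1}$, then
\[
\|\bb_\pls-\bb_s\|_2\le\|\bb_\alg-\bb_s\|_2,\qquad
\|\bS^{1/2}(\bb_\pls-\bb_s)\|_2\le\|\bS^{1/2}(\bb_\alg-\bb_s)\|_2 ,
\]
and both inequalities are strict unless $\mB_\alg^{(s)}=\mB_\pls^{(s)}$.
\end{enumerate}
\end{theorem}

Parts (i) and (ii) need no condition on the model. The condition in (iii) says that every unit direction selected by the competitor has at least the variance of the ill-posed relevant directions. To relate it to \citet{FK25}, let $C_\alg$ be the stability constant of $\mB_\alg^{(s)}(\bS_s,\bs_s)=\mB_s$, and let $\eps^*$ be the size of $(\bS_y,\bs_y)$ as a perturbation of $(\bS_s,\bs_s)$. For a stepwise interpretable algorithm, their Theorem~1 assumes
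\begin{equation}\label{eq:FK}
M_\alg\,\eps^*<1,\qquad M_\alg=2\kappa_s(4C_\alg+1),
\end{equation}
and concludes that $\|\bb_\alg-\bb_s\|_2\le\frac52M_\alg\eps^*\|\bb_s\|_2$.

\begin{lemma}\label{lem:FK}
In the setting of Theorem~\ref{thm:opt}, condition~\eqref{eq:FK} implies $\theta_s(\alg)\ge\frac{63}{64}\lambda_s>\lambda_{s+1}$.
\end{lemma}

So whenever their guarantee applies to a coherent stepwise algorithm, the actual error of PLS is at most that of the algorithm. Example~\ref{ex:needed} shows that (iii) fails if its condition is omitted. The next result gives the size of the minimal error.

\begin{theorem}\label{thm:size}
Let $1\le s<d$ and $\theta_s(\pls)\ge\lambda_{s+1}$. Put $T=\sum_{i\le s}1/\theta_i(\pls)$ and $R=\|(\bS+T^{-1}\bI)^{-1}(\bs-\bs_s)\|_2$. Then
\[
R\ \le\ \|\bb_\pls-\bb_s\|_2\ \le\ \sqrt5\,\min\Big\{R,\ \frac T2\|\bs-\bs_s\|_2\Big\}.
\]
In particular, if some algorithm in the setting of Theorem~\ref{thm:opt} satisfies~\eqref{eq:FK}, then
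\begin{equation}\label{eq:linear}
\frac{\|\bb_\pls-\bb_s\|_2}{\|\bb_s\|_2}\le1.14\,s\,\kappa_s\,\eps^* .
\end{equation}
\end{theorem}

The factor in~\eqref{eq:linear} is linear in $s$. In contrast, for fixed $\tau$, the factor $M_\alg$ is exponential in $s$ for every algorithm in the class and every model.

\begin{theorem}\label{thm:stab}
Let $\alg$ be coherent, stepwise and satisfy Assumption~\ref{ass}. If $1\le s\le\min\{d,p-2\}$ and $\kappa_s<\tau^2$, then
\[
C_\alg\ge\frac12\Big(\frac{\tau+1}{\tau-1}\Big)^{s-1},\qquad C_\pls\le C_\alg+3\kappa_s .
\]
\end{theorem}

For fixed $\tau$, the constant of PLS is thus optimal up to a factor that tends to one exponentially fast in $s$, uniformly over models.

\subsection{Sample Reduction Algorithms and Irrelevant Features}

Theorem~\ref{thm:structure} applies to sample moments as it stands. The ranking in Theorem~\ref{thm:opt}, however, concerns the bias caused by small relevant eigenvalues. Estimation noise makes irrelevant directions slightly relevant, and if their variance is large the ranking is reversed. Consider a fixed design, so that $\bS$ is known and only $\bs$ is replaced by an estimate $\widehat\bs$.

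\begin{corollary}\label{cor:reverse}
Let $\alg$ be coherent, stepwise and satisfy Assumption~\ref{ass}. Suppose that $1\le d\le p-2$ and that every positive eigenvalue of $\bS-\bS_y$ is at least $\mu>\lambda_1$. Let $\widehat\bs\in\mR(\bS)$ satisfy $\bu_j^\top\widehat\bs\ne0$ for all $j\le d$. Then each principal angle between $\mB_\alg^{(d)}(\bS,\widehat\bs)$ and $\mB_y$ is at most the corresponding angle between $\mB_\pls^{(d)}(\bS,\widehat\bs)$ and $\mB_y$.
\end{corollary}

\section{Applications to Algorithms}\label{sec:appl}

\subsection{Score-Based Projections}

Suppose that step $t$ selects the best subspace $\mW$ among those with $\mB^{(t-1)}\subseteq\mW\subseteq\mR(\bS)$ and $\dim(\mW)\le\dim(\mB^{(t-1)})+1$. The score may be any function of $\mW$, the earlier choices and $(\bS_\mW,\bs_\mW)$, and ties are settled by an order fixed in advance. Whenever such a rule is well defined, it is coherent. Indeed, if $\mV\supseteq\mB^{(t)}$, then at each of the first $t$ steps the reduction to $\mV$ only removes candidates, keeps the winner and leaves the remaining scores unchanged.

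Principal component regression has the score $\operatorname{Tr}(\bS_\mW)$. PLS has the score $\|\bs_\mW-\bS_\mW\bb_{\mB^{(t-1)}}\|_2$, with ties going to the smaller subspace. Continuum regression is also of this form, and so is any of these rules with a sparsity penalty added to the score. By Theorem~\ref{thm:opt}, no score that gives a stepwise interpretable algorithm brings it closer to $\mB_s$ than PLS, even in a single model.

\subsection{Spectral Projections}

Coherence cannot be dropped. For an integer $k\ge1$, the algorithm $\mB^{(t)}=\bS^k\mK_t$ is stepwise, adaptive and parsimonious, and it is stable by the argument given for Theorem~\ref{thm:structure}. The argument for Theorem~\ref{thm:opt}(i) shows that its tangents are at most $(\lambda_{s+1}/\lambda_s)^k$ times those of PLS. Hence it is not coherent.

As $k\to\infty$ one obtains $\mB^{(t)}=\mB_{\min\{t,d\}}$, the third rule of Example~\ref{ex:toy}. This rule is discontinuous at $(\bS,\bs)$ if some irrelevant eigenvalue exceeds $\lambda_1$. It is nevertheless interpretable, by the following lemma.

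\begin{lemma}\label{lem:spectral}
Let $g=\min\{\lambda_1-\lambda_2,\ldots,\lambda_{s-1}-\lambda_s,\lambda_s\}/\lambda_1$ and $h=\min_{j\le s}c_j/\|\bs_s\|_2$. All stability constants of the algorithm $\mB^{(t)}=\mB_{\min\{t,d\}}$ at $(\bS_s,\bs_s)$ are at most $4/(gh)$.
\end{lemma}

For $s\ge2$ equally spaced eigenvalues from $2$ to $1$ and equal $c_j$, this bound is at most $8s^{3/2}$. In the same model, Theorem~\ref{thm:stab} with $\tau\downarrow\sqrt2$ gives $C_\alg\ge\frac12(3+2\sqrt2)^{s-1}$. The exponential growth is therefore caused by coherence, and is not forced by interpretability alone.

\subsection{Block Projections}

The stepwise property cannot be dropped either. Fix $L>0$ and $q(\lambda)=1+(\lambda-L)^2$. Let $\mB^{(1)}=\{\bo\}$ and $\mB^{(t)}=\mK_t^q$ for $t\ge2$. The proof of the converse in Theorem~\ref{thm:structure} shows that this algorithm is coherent and interpretable. If $\lambda_1\le L$, then $q$ decreases on the relevant spectrum. For $s=2<d$, the argument for Theorem~\ref{thm:opt}(i) then gives a strictly smaller largest angle than that of PLS. Adding two directions at once permits complex penalties, which single steps rule out.

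\subsection{Toy Model}

In Example~\ref{ex:toy}, Theorem~\ref{thm:structure} shows that the possible first directions of coherent stepwise algorithms under Assumption~\ref{ass} are exactly $\bu_1+\gamma\bu_2$ with $1/99\le\gamma\le1$. With $\omega=(99+\gamma)/(99+\gamma^2)$, the relative error in $\bb_1$ is $\{(\omega-1)^2+\omega^2\gamma^2\}^{1/2}$. For $\gamma=\gamma(\xi)$ and $\xi=\infty,\ 1,\ 0.1,\ 0$, it is approximately $0.010,\ 0.030,\ 0.175,\ 1$. The value $0.014$ given for PLS by \citet{FK25} refers to the projection $\bU_\mW\bb$, which in general differs from the reduced least-squares solution $\bb_\mW$ of their Theorem~1.

\begin{example}\label{ex:needed}
Let $\bS=\operatorname{diag}(8,7,6,3)$, $\bs=(\delta^2,\delta,1,1)^\top$ and $s=2$. Write $\bs-\bS\bb_\pls=r(\bS)\bs$ as in Lemma~\ref{lem:residual} below. As $\delta\to0$, the polynomial $r$ tends to $(1-\lambda/6)(1-\lambda/3)$, so $r(7)\to2/9$. Orthogonality of the residual to $(7\bI-\bS)\bs$ gives $r(6)/36+r(3)/9=\delta^4r(8)/36$. Hence
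\[
\|\bb_\pls-\bb_2\|_2^2-\|\bb-\bb_2\|_2^2
=\sum_{j=1}^4\frac{r(\lambda_j)^2c_j^2}{\lambda_j^2}-2\Big\{\frac{r(6)}{36}+\frac{r(3)}9\Big\}
\ge\frac{r(7)^2\delta^2}{49}-\frac{r(8)\delta^4}{18},
\]
which is positive for small $\delta>0$. The penalties $(0,\infty)$ return $\bb=\bS^{-1}\bs$ and so beat PLS. By continuity, so do $(\xi,\infty)$ for small $\xi>0$. Thus Theorem~\ref{thm:opt}(iii) needs a condition.
\end{example}

\section{Discussion}

Adaptivity and parsimony by themselves only confine an algorithm to the relevant subspace. Once the algorithm must also stand by its own choices, and makes them one at a time, it can only combine ridge estimators. PLS is the extreme member of this class. It gives the least weight to ill-posed relevant directions and the most weight to noise along dominant irrelevant ones.

Two questions remain open. We have determined the possible outputs of coherent algorithms, but not all the ways in which their penalties can vary from one problem to another. Moreover, Theorem~\ref{thm:opt} and Corollary~\ref{cor:reverse} pull in opposite directions, and we have not determined which penalties balance them for a given sample size.

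\appendix
\section{Auxiliary Results}

\subsection{Principal Angles}

Let $\mW$ and $\mV$ have dimension $s$ and principal angles $\phi_1\ge\cdots\ge\phi_s$. The numbers $\sin^2\phi_i$ are the eigenvalues of the quadratic form $\|\bw-\bU_\mV\bw\|_2^2$ on $\mW$, and
\[
\sin\phi_1=\|(\bI-\bU_\mV)\bU_\mW\|_{op}=\|\bU_\mW-\bU_\mV\|_{op},
\]
see \citet{DK70}. If $\bU_\mV$ is injective on $\mW$, the Courant--Fischer theorem gives
\begin{equation}\label{eq:tan}
\tan\phi_i=\max_{\mathcal S\subseteq\mW,\ \dim(\mathcal S)=i}\ \ \min_{\bo\ne\bw\in\mathcal S}\ \frac{\|\bw-\bU_\mV\bw\|_2}{\|\bU_\mV\bw\|_2}.
\end{equation}

\subsection{Rational Krylov Spaces}

The map $f\mapsto f(\bS)\bs=\sum_jf(\lambda_j)c_j\bu_j$ is a linear bijection from the functions on $\{\lambda_1,\ldots,\lambda_d\}$ onto $\mB_y$. Under it, $\mK_t^q$ corresponds to the functions $f/q$ with $f$ a polynomial of degree less than $t$. In particular, $\dim(\mK_t^q)=\min\{t,d\}$.

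Lemmas~\ref{lem:exact} and~\ref{lem:residual} are standard, see \citet{Guettel13}. Lemmas~\ref{lem:nested} and~\ref{lem:recognize} are variants of the correspondence between rational Krylov spaces and matrix pencils in \citet{BG15}. We prove all four in the form needed.

\begin{lemma}\label{lem:exact}
Let $t\ge1$, $q\in\mQ_t$, $\bw=q(\bS)^{-1}\bs$ and $\mK_t^q\subseteq\mV\subseteq\mR(\bS)$. Then $f(\bS_\mV)\bw=\bU_\mV f(\bS)\bw$ for all polynomials $f$ of degree at most $t$, and $\mK_t^q(\bS_\mV,\bs_\mV)=\mK_t^q(\bS,\bs)$.
\end{lemma}
\begin{proof}
The vectors $\bS^i\bw$ with $i<t$ lie in $\mV$. By induction, $\bS_\mV^i\bw=\bS^i\bw$ for $i<t$ and $\bS_\mV^t\bw=\bU_\mV\bS^t\bw$. This is the first claim. Taking $f=q$ gives $\bw=q(\bS_\mV)^{-1}\bs_\mV$, so both spaces are spanned by $\bS^i\bw$, $i<t$.
\end{proof}

\begin{lemma}\label{lem:residual}
Let $1\le s\le d$, $q\in\mQ_s$ and $\mW=\mK_s^q$. If $\theta_1,\ldots,\theta_s$ are the positive eigenvalues of $\bS_\mW$, then
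\[
\bs-\bS\bb_\mW=r(\bS)\bs,\qquad r(\lambda)=\frac{q(0)}{q(\lambda)}\prod_{i=1}^s\Big(1-\frac\lambda{\theta_i}\Big).
\]
\end{lemma}
\begin{proof}
With $\bw=q(\bS)^{-1}\bs$, write $\bb_\mW=f(\bS)\bw$ with $\deg f<s$, and put $\pi(\lambda)=q(\lambda)-\lambda f(\lambda)$. The residual $\pi(\bS)\bw$ is orthogonal to $\mW$, so $\pi(\bS_\mW)\bw=\bo$ by Lemma~\ref{lem:exact}. The vectors $\bS_\mW^i\bw$, $i<s$, form a basis of $\mW$. Hence $\pi(\bS_\mW)$ vanishes on $\mW$, and the minimal polynomial of $\bS_\mW$ on $\mW$ has degree $s$. Since $\deg\pi\le s$, it follows that $\pi$ is a multiple of $\prod_i(1-\lambda/\theta_i)$. The factor is $\pi(0)=q(0)$.
\end{proof}

\begin{lemma}\label{lem:nested}
Let $1\le m\le n<d$, $q\in\mQ_m$ and $\wt q\in\mQ_n$. If $\mK_m^q\subseteq\mK_n^{\wt q}$, then $\wt q/q$ is a polynomial of degree at most $n-m$.
\end{lemma}
\begin{proof}
For $0\le i<m$ there is a polynomial $h_i$ of degree less than $n$ that agrees with $\lambda^i\wt q/q$ at $\lambda_1,\ldots,\lambda_d$. Polynomials of degree at most $n$ that agree at these $d>n$ points are identical. Therefore $\wt q=qh_0$, and $h_{i+1}=\lambda h_i$ for $i<m-1$. From $h_{m-1}=\lambda^{m-1}h_0$ we get $\deg h_0\le n-m$.
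\end{proof}

\begin{lemma}\label{lem:recognize}
Let $\mW\subseteq\mB_y$ have dimension $m$ with $1\le m<d$. If~\eqref{eq:key} holds, then $\mW=\mK_m^q$ for some $q\in\mQ_m$.
\end{lemma}
\begin{proof}
Put $\mW^+=\mW+\bS\mW+\R\bs$, and define $L_\lambda:\mW\times\R\to\mW^+$ by
\[
L_\lambda(\bw,a)=(\bS-\lambda\bI)\bw+a\bs .
\]
For $\lambda>0$, its image contains $\mW$ by~\eqref{eq:key}, hence also $\bS\mW$, so $L_\lambda$ is onto. Since $m<d$, the space $\mW$ is not an invariant subspace containing $\bs$, so $\dim(\mW^+)\ge m+1$. Thus $L_\lambda$ is bijective for every $\lambda>0$.

Define linear maps $S:\mW\to\mW$ and $\psi:\mW\to\R$ by $(S\bw,\psi(\bw))=L_1^{-1}\bw$, and let $N(\lambda)=\mathrm{Id}_\mW-(\lambda-1)S$. Then
\begin{equation}\label{eq:pencil}
N(\lambda)\bw=(\bS-\lambda\bI)S\bw+\psi(\bw)\bs=L_\lambda L_1^{-1}\bw .
\end{equation}
So $N(\lambda)$ is invertible for $\lambda>0$. The polynomial $q=\det N$ has degree at most $m$ and $q(1)=1$, hence $q\in\mQ_m$.

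By~\eqref{eq:pencil}, $\bu_j^\top N(\lambda_j)\bw=c_j\psi(\bw)$ for all $\bw\in\mW$ and $j\le d$. Replacing $\bw$ by $N(\lambda_j)^{-1}\bw$ gives
\[
\bu_j^\top\bw=c_j\,\frac{f(\lambda_j)}{q(\lambda_j)},\qquad f(\lambda)=\psi\big(\operatorname{adj}N(\lambda)\,\bw\big).
\]
The adjugate has degree less than $m$ in $\lambda$. Hence $\mW\subseteq\mK_m^q$, and the dimensions agree.
\end{proof}

\section{Proofs}

\subsection{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Suppose that, for some $\lambda>0$, a vector $\bw_0\in\mW$ lies outside $\mathcal N=(\bS-\lambda\bI)\mW+\R\bs$. By~\eqref{eq:inside}, both $\mW$ and $\mathcal N$ lie in $\mR(\bS)$. The vector $\bz=\bw_0-\bU_{\mathcal N}\bw_0\in\mR(\bS)$ satisfies
\begin{equation}\label{eq:z}
\bz^\top\bw_0>0,\qquad\bz^\top\bs=0,\qquad\bw^\top(\bS-\lambda\bI)\bz=0\quad\text{for all }\bw\in\mW .
\end{equation}
We modify the problem three times without changing the subspace selected at step $t$.

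First, let $\mV=\mW+\R\bz$. By coherence, $\mW$ is selected at $(\bS_\mV,\bs_\mV)$.

Second, since $\dim(\mV)\le p-1$, there is a unit vector $\be$ orthogonal to $\mV$. Choose $\eta>0$ so large that
\[
a=\lambda-\eta^{-2}\,\bz^\top(\bS-\lambda\bI)\bz>0,
\]
and put $\bS'=\bS_\mV+a\be\be^\top$. The problems $(\bS',\bs_\mV)$ and $(\bS_\mV,\bs_\mV)$ have the same Krylov vectors, and the same reduction to their common relevant subspace. By adaptivity, $\mW$ is selected at $(\bS',\bs_\mV)$.

Third, let $\bz'=\bz+\eta\be$ and $\mV'=\mW+\R\bz'\subseteq\mV+\R\be=\mR(\bS')$. Let $(\bS'',\bs'')$ be the reduction of $(\bS',\bs_\mV)$ to $\mV'$. By coherence, $\mW$ is selected at $(\bS'',\bs'')$.

By~\eqref{eq:z} and the choice of $a$, for all $\bw\in\mW$,
\begin{align*}
\bw^\top(\bS'-\lambda\bI)\bz'&=\bw^\top(\bS-\lambda\bI)\bz=0,\\
\bz'^\top(\bS'-\lambda\bI)\bz'&=\bz^\top(\bS-\lambda\bI)\bz+\eta^2(a-\lambda)=0 .
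\end{align*}
Thus $(\bS'-\lambda\bI)\bz'$ is orthogonal to $\mV'$, which means $\bS''\bz'=\lambda\bz'$. Also $\bz'^\top\bs''=\bz^\top\bs=0$. So $\bz'$ is orthogonal to all Krylov vectors of $(\bS'',\bs'')$, and by~\eqref{eq:inside} it is orthogonal to $\mW$. This contradicts $\bz'^\top\bw_0=\bz^\top\bw_0>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
For (i), take $q=1$ if $m=0$ or $m=d$. Otherwise combine Lemmas~\ref{lem:key} and~\ref{lem:recognize}.

For (ii), let $1\le t\le\min\{d-1,p-2\}$. By (i), $\mB_\alg^{(t)}=\mK_t^{q_t}$ for some $q_t\in\mQ_t$. Put $q_0=1$. The ratio $q_t/q_{t-1}$ is a polynomial of degree at most one, trivially for $t=1$ and by Lemma~\ref{lem:nested} for $t\geq2$. It is positive on $(0,\infty)$. So it is either a positive multiple of $\lambda+\xi_t$ with $\xi_t\ge0$, or a constant, in which case we set $\xi_t=\infty$. Up to scaling, $q_t$ has the form~\eqref{eq:qt}. For $t\ge d$, both sides of the claimed identity equal $\mB_y$ for any further penalties.

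For the converse, the spaces are nested because $f/q_{t-1}=f\cdot(q_t/q_{t-1})/q_t$. They have dimension $\min\{t,d\}$, lie in $\mB_y$ and depend only on the $\lambda_j,c_j,\bu_j$. So the algorithm is stepwise and adaptive. It is parsimonious because $\mB_s$ is the relevant subspace of $(\bS_s,\bs_s)$, and coherent by Lemma~\ref{lem:exact}.

Suppose that all penalties are positive and $1\le t\le d$. Then $q_t(\wt\bS)$ is invertible on $\R^p$ for $\wt\bS$ near $\bS$. The matrix $\mathbf G$ with columns $\wt\bS^{i}q_t(\wt\bS)^{-1}\wt\bs$, $0\le i<t$, is a smooth function of $(\wt\bS,\wt\bs)$ and has rank $t$ at $(\bS,\bs)$. Hence the projection $\mathbf G(\mathbf G^\top\mathbf G)^{-1}\mathbf G^\top$ is Lipschitz in a neighborhood of $(\bS,\bs)$. Outside this neighborhood, $\eps$ is bounded away from zero and two orthogonal projections differ by at most one in norm. This proves stability.
\end{proof}

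\begin{proof}[Proof of Corollary~\ref{cor:white}]
The shift by $\nu\bI$ preserves every $\mK_t$, and in particular $d$. This gives one implication. For the other, it suffices to consider $1\le t<d$. Let $q$ and $q^\nu$ be the polynomials~\eqref{eq:qt} given by Theorem~\ref{thm:structure} at $(\bS,\bs)$ and $(\bS+\nu\bI,\bs)$. By hypothesis, $\mK_t^{q}=\mK_t^{q^\nu(\cdot+\nu)}$ at $(\bS,\bs)$. By Lemma~\ref{lem:nested}, $q$ is proportional to $q^\nu(\cdot+\nu)$, all of whose zeros lie in $(-\infty,-\nu]$. As $\nu$ is arbitrary, $q$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Put $\mW=\mB_\alg^{(s)}=\mK_s^q$. The polynomial $q$ is positive and non-decreasing on $(0,\infty)$, and $\bw\mapsto\bv=q(\bS)\bw$ is a linear bijection from $\mW$ onto $\mK_s$.

(i) A non-zero polynomial of degree less than $s$ cannot vanish at all of $\lambda_1,\ldots,\lambda_s$, so $\bU_s$ is injective on $\mW$ and on $\mK_s$. By monotonicity of $q$,
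\[
\|\bv-\bU_s\bv\|_2\le q(\lambda_{s+1})\|\bw-\bU_s\bw\|_2,\qquad\|\bU_s\bv\|_2\ge q(\lambda_s)\|\bU_s\bw\|_2 .
\]
The claim follows from~\eqref{eq:tan}.

(ii) This is a form of Markov's monotonicity theorem for zeros of orthogonal polynomials \citep[Section~6.12]{Szego75}, and we argue directly. For all $\lambda,\theta>0$ one has $(\lambda-\theta)q(\lambda)^2\ge(\lambda-\theta)q(\theta)^2$. Hence
\[
\bv^\top(\bS-\theta\bI)\bv\ge q(\theta)^2\,\bw^\top(\bS-\theta\bI)\bw .
\]
For $\theta=\theta_i(\alg)$, the right side is non-negative on an $i$-dimensional subspace of $\mW$. The left side is then non-negative on an $i$-dimensional subspace of $\mK_s$, and the Courant--Fischer theorem gives $\theta_i(\pls)\ge\theta$.

(iii) Throughout, $j$ ranges over $1,\ldots,s$ and $k$ over $s+1,\ldots,d$. Let $r_\alg$ and $r$ be the residual functions of $\mW$ and $\mK_s$ from Lemma~\ref{lem:residual}. For $\alpha\in\{0,1\}$, the squared error is
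\begin{equation}\label{eq:err}
\mathcal E_\alpha(\alg)=\|\bS^{\alpha/2}(\bb_\alg-\bb_s)\|_2^2
=\sum_j\lambda_j^{\alpha-2}r_\alg(\lambda_j)^2c_j^2+\sum_k\lambda_k^{\alpha-2}\{1-r_\alg(\lambda_k)\}^2c_k^2 ,
\end{equation}
and $\mathcal E_\alpha(\pls)$ is the same expression with $r$. Since $\lambda_k\le\theta_i(\alg)\le\theta_i(\pls)$ and $0\le q(0)\le q(\lambda_k)$,
\[
0\le r_\alg(\lambda_k)\le\frac{q(0)}{q(\lambda_k)}\,r(\lambda_k)\le r(\lambda_k)\le1 .
\]
Put $\Delta_k=r(\lambda_k)-r_\alg(\lambda_k)\ge0$. The second sum in~\eqref{eq:err} is thus at least as large for $\alg$ as for PLS. We show that this loss outweighs any gain in the first sum.

Let $\ell_1,\ldots,\ell_s$ be the Lagrange polynomials of the nodes $\lambda_1,\ldots,\lambda_s$. The residual of $\alg$ is orthogonal to $\ell_j(\bS)q(\bS)^{-1}\bs\in\mW$, that is,
\begin{equation}\label{eq:orth}
r_\alg(\lambda_j)c_j^2=-\sum_k\frac{q(\lambda_j)}{q(\lambda_k)}\,\ell_j(\lambda_k)\,r_\alg(\lambda_k)\,c_k^2 .
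\end{equation}
The sign of $\ell_j(\lambda_k)$ is $(-1)^{s-j}$ for every $k$, so there is no cancellation in this sum. The same identity for PLS, where $q=1$, gives
\begin{equation}\label{eq:orthpls}
\ell_j(\lambda_k)\,r(\lambda_j)\le0,\qquad|r(\lambda_j)|\,c_j^2=\sum_k|\ell_j(\lambda_k)|\,r(\lambda_k)\,c_k^2 .
\end{equation}
Since $q(\lambda_j)\ge q(\lambda_k)$, equations~\eqref{eq:orth} and~\eqref{eq:orthpls} yield
\begin{equation}\label{eq:gain}
\{|r_\alg(\lambda_j)|-|r(\lambda_j)|\}\,c_j^2\ge-\sum_k|\ell_j(\lambda_k)|\,\Delta_k\,c_k^2 .
\end{equation}

The polynomial $f(\lambda)=\{1-r(\lambda)\}/\lambda$ has degree less than $s$, so it equals its interpolant at $\lambda_1,\ldots,\lambda_s$. By the sign relation in~\eqref{eq:orthpls},
\begin{equation}\label{eq:split}
f(\lambda_k)=A_k+B_k,\qquad A_k=\sum_j\frac{\ell_j(\lambda_k)}{\lambda_j},\qquad B_k=\sum_j\frac{|\ell_j(\lambda_k)\,r(\lambda_j)|}{\lambda_j}.
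\end{equation}
The interpolant of $1/\lambda$ at these nodes is $\{1-\prod_j(1-\lambda/\lambda_j)\}/\lambda$. At $\lambda=\lambda_k$ the product is at most $1-\lambda_k/\lambda_s$, so
\begin{equation}\label{eq:A}
A_k\ge1/\lambda_s .
\end{equation}
Apply $a^2-b^2\ge2b(a-b)$ to each term of~\eqref{eq:err}, with $b=|r(\lambda_j)|$ in the first sum and $b=1-r(\lambda_k)=\lambda_kf(\lambda_k)$ in the second. Using~\eqref{eq:gain}, then $\lambda_j^{\alpha-1}\le\lambda_k^{\alpha-1}$ and~\eqref{eq:split}, we obtain
\begin{align*}
\mathcal E_\alpha(\alg)-\mathcal E_\alpha(\pls)
&\ge2\sum_k\Delta_kc_k^2\Big\{\lambda_k^{\alpha-1}f(\lambda_k)-\sum_j\lambda_j^{\alpha-1}\frac{|\ell_j(\lambda_k)\,r(\lambda_j)|}{\lambda_j}\Big\}\\
&\ge2\sum_k\Delta_kc_k^2\,\lambda_k^{\alpha-1}A_k\ \ge\ 0 .
\end{align*}

It remains to prove strictness. Some $r(\lambda_k)$ is positive, since otherwise~\eqref{eq:orthpls} would give the non-zero polynomial $r$ of degree $s$ as many as $d>s$ zeros. If $\mW\ne\mK_s$, then $q$ is not constant. So $q(0)<q(\lambda_k)$, and $\Delta_k>0$ for this $k$.
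\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:FK}]
Since $\eps^*\ge\lambda_{s+1}/\lambda_1$ and $C_\alg\ge1$, condition~\eqref{eq:FK} gives $\lambda_{s+1}<\lambda_s/10$ and $C_\alg\eps^*<1/8$. By adaptivity and the definition of $C_\alg$, we have $\sin\phi_1(\alg)\le C_\alg\eps^*$. Every unit vector $\bw\in\mB_\alg^{(s)}$ therefore satisfies $\bw^\top\bS\bw\ge\lambda_s\|\bU_s\bw\|_2^2\ge\frac{63}{64}\lambda_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}]
Keep the notation of the proof of Theorem~\ref{thm:opt}(iii). For PLS, equations~\eqref{eq:err}, \eqref{eq:orthpls}, \eqref{eq:split} and~\eqref{eq:A} require only $s<d$ and $\theta_s(\pls)\ge\lambda_{s+1}$. The second sum in $\mathcal E_0(\pls)$ is $F=\sum_kf(\lambda_k)^2c_k^2$. The first sum satisfies
\[
\sum_j\frac{r(\lambda_j)^2c_j^2}{\lambda_j^2}
=\sum_kr(\lambda_k)c_k^2\sum_j\frac{|\ell_j(\lambda_k)\,r(\lambda_j)|}{\lambda_j^2}
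\le\sum_kc_k^2\,\frac{B_k}{\lambda_s}\le\sum_kc_k^2A_kB_k\le\frac F4 .
\]
Hence $F\le\mathcal E_0(\pls)\le5F/4$. For $0<\lambda\le\theta_s(\pls)$, the product formula for $r$ gives $\max\{0,1-\lambda T\}\le r(\lambda)\le1/(1+\lambda T)$, and so
\[
\frac1{\lambda+T^{-1}}\le f(\lambda)\le\min\Big\{T,\frac1\lambda\Big\}\le\frac2{\lambda+T^{-1}} .
\]
Since $\bs-\bs_s=\sum_kc_k\bu_k$, the two-sided bound follows.

Under~\eqref{eq:FK}, Lemma~\ref{lem:FK} and Theorem~\ref{thm:opt}(ii) give $\theta_s(\pls)\ge\frac{63}{64}\lambda_s>\lambda_{s+1}$, so $T\le64s/(63\lambda_s)$. Moreover, $\|\bs-\bs_s\|_2\le\eps^*\|\bs_s\|_2\le\eps^*\lambda_1\|\bb_s\|_2$. As $32\sqrt5/63<1.14$, we obtain~\eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
For the first bound, let $\be$ be a unit vector orthogonal to $\mB_s$ and let $0<\eps<1/\kappa_s$. The problem
\[
\wt\bS=\bS_s+\eps\lambda_1\be\be^\top,\qquad\wt\bs=\bs_s+\eps\|\bs_s\|_2\,\be
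\]
is a perturbation of $(\bS_s,\bs_s)$ of size $\eps$. It has $s+1$ relevant eigenvectors, the first $s$ of which span $\mB_s$. Let $P$ be the Chebyshev polynomial of degree $s-1$, transported affinely to $[\lambda_s,\tau^2\lambda_s]$. Then $|P|\le1$ on this interval and $|P(0)|\ge\frac12\{(\tau+1)/(\tau-1)\}^{s-1}$. The vector $\bv=P(\wt\bS)\wt\bs$ lies in $\mK_s(\wt\bS,\wt\bs)$, with
\[
\|\bU_s\bv\|_2\le\|\bs_s\|_2,\qquad\|\bv-\bU_s\bv\|_2=\eps\,|P(\eps\lambda_1)|\,\|\bs_s\|_2 .
\]
By~\eqref{eq:tan} and Theorem~\ref{thm:opt}(i) at the perturbed problem, $\tan\phi_1(\alg)\ge\eps|P(\eps\lambda_1)|$. Since $C_\alg\ge\sin\phi_1(\alg)/\eps$, letting $\eps\to0$ gives $C_\alg\ge|P(0)|$.

For the second bound, let $(\wt\bS,\wt\bs)$ be any perturbation of $(\bS_s,\bs_s)$, of size $\eps>0$, whose relevant subspace has dimension $\wt d\ge s$. These are exactly the perturbations at which a stepwise algorithm selects a subspace of dimension $s$. Let $\wt\bU_\alg$ and $\wt\bU_\pls$ project onto the selected subspaces, and let $\wt\lambda_s$, $\wt\bU_s$ and $\wt\bS_s$ refer to the first $s$ relevant eigenpairs of $(\wt\bS,\wt\bs)$. With $\eta=\kappa_s\eps$, we must show that $\|\wt\bU_\pls-\bU_s\|_{op}\le C_\alg\eps+3\eta$. We may assume that the right side is less than one, so $\eta<1/3$.

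Every unit vector $\bw$ in the range of $\wt\bU_\alg$ satisfies
\[
\bw^\top\wt\bS\bw\ge\lambda_s(1-C_\alg^2\eps^2)-\eps\lambda_1\ge\lambda_s(1-C_\alg\eps-\eta)>\eta\lambda_s .
\]
This range has dimension $s$ and lies in the perturbed relevant subspace, so $\wt\lambda_s>\eta\lambda_s$. By Weyl's inequality, every eigenvalue of $\wt\bS$ is either at most $\eta\lambda_s$ or at least $(1-\eta)\lambda_s$. Hence $\wt\lambda_s\ge(1-\eta)\lambda_s$. The identity $(\bI-\bU_s)\wt\bU_s=(\bI-\bU_s)(\wt\bS-\bS_s)\wt\bS_s^\dagger$ now gives
\[
\|\wt\bU_s-\bU_s\|_{op}\le\frac\eta{1-\eta}\le\frac{3\eta}2 .
\]
Furthermore, $\|\wt\bU_\pls-\wt\bU_s\|_{op}\le\|\wt\bU_\alg-\wt\bU_s\|_{op}$. This is Theorem~\ref{thm:opt}(i) if $\wt d>s$, and both sides vanish if $\wt d=s$. Two uses of the triangle inequality give
\[
\|\wt\bU_\pls-\bU_s\|_{op}\le\|\wt\bU_\alg-\bU_s\|_{op}+2\|\wt\bU_s-\bU_s\|_{op}\le C_\alg\eps+3\eta .\qedhere
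\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reverse}]
The problem $(\bS,\widehat\bs)$ has at least $d$ relevant eigenvalues. By Theorem~\ref{thm:structure}, $\mW=\mB_\alg^{(d)}(\bS,\widehat\bs)$ equals $q(\bS)^{-1}\mK_d(\bS,\widehat\bs)$ for some $q$ of the form~\eqref{eq:qt}. The projection $\bU_d$ onto $\mB_y$ is injective on $\mW$ and on $\mK_d(\bS,\widehat\bs)$, because all $\bu_j^\top\widehat\bs$ are non-zero. For $\bw\in\mW\subseteq\mR(\bS)$ and $\bv=q(\bS)\bw$,
\[
\|\bv-\bU_d\bv\|_2\ge q(\mu)\|\bw-\bU_d\bw\|_2,\qquad\|\bU_d\bv\|_2\le q(\lambda_1)\|\bU_d\bw\|_2 .
\]
Since $q(\mu)\ge q(\lambda_1)$, the claim follows from~\eqref{eq:tan}.
\end{proof}

\subsection{Proofs for Section~\ref{sec:appl}}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Note that $g,h\le1$. For perturbations of size $\eps\ge gh/4$ there is nothing to prove, so let $\eps<gh/4$. By Weyl's inequality, for $j\le s$ the $j$-th largest eigenvalue $\mu_j$ of $\wt\bS$ is simple, and its distance from every eigenvalue of $\bS_s$ other than $\lambda_j$ is at least $3g\lambda_1/4$. Its unit eigenvector $\wt\bu_j$ satisfies $\|(\bS_s-\mu_j\bI)\wt\bu_j\|_2\le\eps\lambda_1$. So the sine of its angle with $\bu_j$ is at most $4\eps/(3g)$, and $\|\wt\bu_j-\bu_j\|_2\le2\eps/g$ for a suitable sign. It follows that
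\[
\wt\bu_j^\top\wt\bs\ge\|\bs_s\|_2\,(h-2\eps/g-\eps)>0 .
\]
Thus $\wt\bu_1,\ldots,\wt\bu_s$ are the leading relevant eigenvectors of the perturbed problem.

For $t\le s$, let $\mathbf D=(\bI-\bU_t)\wt\bU_t$, where $\wt\bU_t$ projects onto the first $t$ of them, and let $\wt\bS_t=\wt\bU_t\wt\bS\wt\bU_t$. As in \citet{DK70},
\[
\mathbf D\wt\bS_t-(\bS_s-\bS_t)\mathbf D=(\bI-\bU_t)(\wt\bS-\bS_s)\wt\bU_t .
\]
The left side has norm at least $(\mu_t-\|\bS_s-\bS_t\|_{op})\|\mathbf D\|_{op}\ge\frac34g\lambda_1\|\mathbf D\|_{op}$, and the right side has norm at most $\eps\lambda_1$. Hence $\|\wt\bU_t-\bU_t\|_{op}\le4\eps/(3g)\le4\eps/(gh)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Berljafa and G\"uttel(2015)]{BG15} Berljafa, M. and G\"uttel, S. (2015). Generalized rational Krylov decompositions with an application to rational approximation. \emph{SIAM J. Matrix Anal. Appl.} 36, 894--916.

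\bibitem[Bj\"orkstr\"om(2010)]{Bjorkstrom10} Bj\"orkstr\"om, A. (2010). Krylov sequences as a tool for analysing iterated regression algorithms. \emph{Scand. J. Statist.} 37, 166--175.

\bibitem[Bj\"orkstr\"om and Sundberg(1999)]{BS99} Bj\"orkstr\"om, A. and Sundberg, R. (1999). A generalized view on continuum regression. \emph{Scand. J. Statist.} 26, 17--30.

\bibitem[Castelli et~al.(2024)]{CGM24} Castelli, L., Gannaz, I. and Marteau, C. (2024). Regularization and prediction results for PLS regression. arXiv:2410.10237.

\bibitem[Chernoff(1954)]{Chernoff54} Chernoff, H. (1954). Rational selection of decision functions. \emph{Econometrica} 22, 422--443.

\bibitem[Cook et~al.(2013)]{CHS13} Cook, R.~D., Helland, I.~S. and Su, Z. (2013). Envelopes and partial least squares regression. \emph{J. R. Stat. Soc. B} 75, 851--877.

\bibitem[Davis and Kahan(1970)]{DK70} Davis, C. and Kahan, W.~M. (1970). The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7, 1--46.

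\bibitem[Finocchio and Krivobokova(2023)]{FK23} Finocchio, G. and Krivobokova, T. (2023). An extended latent factor framework for ill-posed linear regression. arXiv:2307.08377.

\bibitem[Finocchio and Krivobokova(2025)]{FK25} Finocchio, G. and Krivobokova, T. (2025). On identification in ill-posed linear regression. arXiv:2505.01297.

\bibitem[G\"uttel(2013)]{Guettel13} G\"uttel, S. (2013). Rational Krylov approximation of matrix functions: numerical methods and optimal pole selection. \emph{GAMM-Mitt.} 36, 8--31.

\bibitem[Helland(1990)]{Helland90} Helland, I.~S. (1990). Partial least squares regression and statistical models. \emph{Scand. J. Statist.} 17, 97--114.

\bibitem[Helland(2024)]{Helland24} Helland, I.~S. (2024). On optimal linear prediction. arXiv:2412.19186.

\bibitem[Kindermann and Zellinger(2023)]{KZ23} Kindermann, S. and Zellinger, W. (2023). A rational conjugate gradient method for linear ill-conditioned problems. arXiv:2306.03670.

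\bibitem[Nash(1950)]{Nash50} Nash, J.~F. (1950). The bargaining problem. \emph{Econometrica} 18, 155--162.

\bibitem[Ruhe(1984)]{Ruhe84} Ruhe, A. (1984). Rational Krylov sequence methods for eigenvalue computation. \emph{Linear Algebra Appl.} 58, 391--405.

\bibitem[Stone and Brooks(1990)]{Stone90} Stone, M. and Brooks, R.~J. (1990). Continuum regression: cross-validated sequentially constructed prediction embracing ordinary least squares, partial least squares and principal components regression. \emph{J. R. Stat. Soc. B} 52, 237--269.

\bibitem[Sundberg(1993)]{Sundberg93} Sundberg, R. (1993). Continuum regression and ridge regression. \emph{J. R. Stat. Soc. B} 55, 653--659.

\bibitem[Szeg\H{o}(1975)]{Szego75} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.

\end{thebibliography}
\end{document}
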